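# An All-or-Nothing Regret Bound for Extreme Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random hyperparameter search needs a sampling distribution, and choosing sequentially among $K$ candidates is an extreme bandit problem. Nishihara, Lopez-Paz and Bottou proved that every policy, on some instance and along some sequence of horizons, needs asymptotically $K$ times as long as the best single arm. We prove the same bound for far stronger policies and determine exactly where it fails. Suppose that the policy is told the horizon $T$ and is shown $g(T)$ free samples from every arm. The minimax extreme regret is $K$ if $g$ is subexponential along a subsequence, and it is $1$ otherwise. The same jump occurs at $T^{1+1/\beta}$ for $\beta$-Hölder distribution functions, and at $T^{1+o(1)}$ for infinitely differentiable densities. The lower bounds hold against the single-armed oracle, and the upper bounds hold against the optimal adaptive oracle. If the horizon is withheld, one fixed smooth instance rules out "no extreme regret" for all policies, including those that know the distributions.

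## 1 Introduction

Random search tunes a model by drawing hyperparameters from a fixed distribution and keeping the draw with the lowest validation error. Each sampling distribution induces a distribution of errors on $[0,1]$. Given $K$ candidates, one would like to do about as well as the best of them without knowing which it is. Cycling through the candidates, called round robin, gives the following elementary guarantee.

**Lemma 1.** *The expected minimum of round robin after $KT$ steps is at most that of any strategy after $T$ steps.*

*Proof.* Generate an independent list of samples for each distribution, and let both strategies read the lists in order. Round robin reads the first $T$ entries of every list. These include everything that the other strategy reads. ∎

Nishihara et al. (2016) showed that no policy guarantees an asymptotic factor below $K$. By Lemma 1 their constant cannot be raised, but their hypotheses leave room for improvement. Their policy does not know the horizon and sees only the samples it pays for. Their distributions are purely atomic and are chosen after the policy. The atom that matters at horizon $T$ has mass about $(\log T)/T$, so $T$ extra samples from each distribution would almost certainly reveal it. One might therefore blame the factor $K$ on limited feedback or on irregular distributions.

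We show that the factor survives when both are removed. We give the policy the horizon and a supply of free samples, which can be inspected but do not count toward the minimum. Logs of earlier searches that record only the errors are an example. By Theorem 7, the factor $K$ persists with $e^{o(T)}$ free samples. For bounded densities it persists with $o(T^2)$ free samples, and for infinitely differentiable densities with $T^{1+o(1)}$.

Each of these ranges is exact. Beyond it, some policy asymptotically matches even the optimal adaptive oracle, so no intermediate factor ever occurs. Theorem 14 shows that this positive result needs the horizon: without it, a single instance defeats every policy.

## 2 The Extreme Bandit Setting

There are $K\ge2$ arms. Arm $k$ is a distribution $\mu_k$ on $[0,1]$ with distribution function $F_k$. At step $t$ a policy chooses an arm $k_t$ and observes a fresh sample $x_t\sim\mu_{k_t}$. Put $M_0=1$ and $M_n=\min_{t\le n}x_t$, so that
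$$\mathbb E M_n=\int_0^1P(M_n>x)\,dx .$$
Let $N_k(n)$ be the number of pulls of arm $k$ in the first $n$ steps.

**Definition 2.** Let $g$ map the positive integers to the nonnegative integers. A *policy with budget $g$* is a family $\pi=(\pi_T)_{T\ge1}$ of possibly randomized strategies. The strategy $\pi_T$ first sees $g(T)$ independent free samples from every arm and then pulls arms indefinitely. Free samples take no time and do not enter $M_n$.

**Definition 3.** Let an oracle have expected minimum $V_*(T)$ at horizon $T$. The *extreme regret* of $\pi$ is
$$R_T^{\pi,*}=\frac1T\min\{n\ge1:\ \mathbb E_{\pi_T}M_n\le V_*(T)\},$$
with $\min\emptyset=\infty$. The expectation includes the free samples. The policy has *no extreme regret* on a class of arms if $\limsup_TR_T^{\pi,*}\le1$ for every $K$-tuple from the class.

The setting of Nishihara et al. is the case in which $g=0$ and all the $\pi_T$ are the same deterministic strategy.

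### 2.1 Small and Large Budgets

Let $\mathcal P$ be the class of all distributions on $[0,1]$. For $0<\beta<\infty$, put $J=\lceil\beta\rceil-1$. The class $\mathcal H_\beta\subset\mathcal P$ requires the distribution function, viewed on all of $\mathbb R$, to have a $J$th derivative that is Hölder with exponent $\beta-J$. The Hölder constant is arbitrary and unknown. Thus $\mathcal H_1$ consists of the distributions with bounded densities. The class $\mathcal H_\infty$ requires the distribution function to be infinitely differentiable on $\mathbb R$.

**Definition 4.** A budget is *small* for a class if it satisfies the corresponding condition below. Otherwise it is *large*.

| Class | Condition for $g$ to be small |
|---|---|
| $\mathcal P$ | $\liminf_T\ \log(1+g(T))/T=0$ |
| $\mathcal H_\beta$ | $\liminf_T\ g(T)/T^{1+1/\beta}=0$ |
| $\mathcal H_\infty$ | $\liminf_T\ \log(1+g(T))/\log T\le1$ |

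The next example gives the intuition for these conditions. The proofs do not rely on it.

**Example 5.** Let all arms equal $1/2$, except that one unknown arm returns $0$ with probability $p$. Fix $T$ and let $p\to0$. The free samples become uninformative, and the improvement over $1/2$ becomes proportional to the number of pulls of the special arm. For some position of that arm, the policy needs about $KT$ steps to pull it $T$ times on average.

To repeat this at infinitely many horizons in one tuple, the common value $1/2$ must be replaced by a sequence of common "floors" of small mass. An oracle reaches a floor of mass $q$ only up to an error of about $e^{-qT}$, or $T^{-1/\beta}$ if the floor is Hölder. This error must be much less than the improvement, which is of order $Tp$, while $p\,g(T)$ must remain small. Definition 4 says when both are possible.

## 3 Oracle Models

We use two of the oracles discussed by Nishihara et al.

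**Definition 6.** The *single-armed oracle* has value
$$V_{\rm sa}(T)=\min_k\int_0^1(1-F_k(x))^T\,dx.$$
The *optimal oracle* has value $V_{\rm opt}(T)$, the least value of $\mathbb EM_T$ over all strategies that know $T$ and the arms.

Since $V_{\rm opt}\le V_{\rm sa}$, we have $R_T^{\pi,\rm sa}\le R_T^{\pi,\rm opt}$. Lower bounds against the first oracle and upper bounds against the second therefore apply to both.

The optimal oracle is given by dynamic programming. For a tuple $G$ of distribution functions on $[0,1]$, define
$$W_0(y)=y,\qquad W_{j+1}(y)=\min_k\ \mathbb E_{X\sim G_k}W_j(\min\{y,X\}).\tag{1}$$
Each $W_j$ is nondecreasing, concave and $1$-Lipschitz on $[0,1]$. This follows by induction from $W_j(\min\{y,x\})=\min\{W_j(y),W_j(x)\}$.

The *$n$-step plan for $G$* plays at step $t$ the first arm attaining the minimum that defines $W_{n-t+1}(M_{t-1})$. On the arms $G$, the process $W_{n-t}(M_t)$ is a martingale under the plan. It is a submartingale under every strategy, including strategies with extra randomness or extra information about past pulls. Hence ${\rm Opt}_G(n):=W_n(1)$ is the optimal value even among those strategies. In particular $V_{\rm opt}(T)={\rm Opt}_F(T)$.

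## 4 Main Result

**Theorem 7.** *Let $K\ge2$, let $\mathcal C$ be one of $\mathcal P$, $\mathcal H_\beta$, $\mathcal H_\infty$, and let $g$ be any budget.*

*(a) If $g$ is small for $\mathcal C$, there is a probability distribution $D$ on $K$-tuples from $\mathcal C$ such that every policy $\pi$ with budget $g$ satisfies*
$$\limsup_TR_T^{\pi,\rm sa}\ge K$$
*for $D$-almost every tuple. The arms have densities even when $\mathcal C=\mathcal P$.*

*(b) If $g$ is large for $\mathcal C$, there is a policy $\pi$ with budget $g$ such that, for every $K$-tuple from $\mathcal C$,*
$$\limsup_TR_T^{\pi,\rm opt}\le1 .$$

Round robin has regret at most $K$, and identical nondegenerate arms give every policy regret $1$. So for either oracle,
$$\inf_\pi\ \sup_{\mu_1,\dots,\mu_K\in\mathcal C}\ \limsup_TR_T^{\pi,*}=\begin{cases}K&\text{if $g$ is small,}\\1&\text{if $g$ is large.}\end{cases}$$

The main theorem of Nishihara et al. follows from part (a) with $g=0$. Part (a) also covers full feedback, in which a sample from every arm is revealed after each step. Indeed, its conclusion concerns only the first $KT$ steps of $\pi_T$, and adding $KT$ to a small budget leaves it small.

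We prove part (a) here and part (b) in Section 5. Like Nishihara et al., we use a sequence of scales and assign each scale to a random arm. We add a common floor at each scale, which allows the decisive mass to be far below $1/T$. Lemma 10 then bounds the oracle and Lemma 11 bounds the policy.

Fix a random variable $Z$ whose density is infinitely differentiable on $\mathbb R$ and supported in $[0,1]$. Let $B(s,w)$ be the law of $s+wZ$. For a finite measure $\nu$, write $|\nu|$ for its mass and put $F_\nu(x)=\nu((-\infty,x])$. Define $\|\nu\|_i$ to be

- the mass $|\nu|$ when $\mathcal C=\mathcal P$;
- the Hölder norm of $F_\nu$ of order $\beta$ when $\mathcal C=\mathcal H_\beta$;
- the $C^i(\mathbb R)$ norm of $F_\nu$ when $\mathcal C=\mathcal H_\infty$.

These norms include the supremum norm, so $\|\nu\|_i\ge|\nu|$. Put
$$h(T)=g(T)+T,\qquad s_i=8^{-i},\qquad \eta_i=B(s_i/4,\,s_i/4),\qquad d_i=\int_0^{s_i}F_{\eta_i}(x)\,dx .$$
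Then $d_i\ge s_i/2$. The floors come from the following lemma, which is proved in Appendix A. It is the only step that uses the smallness of $g$.

**Lemma 8.** *Let $g$ be small for $\mathcal C$. For every $i\ge1$ and $0<\varepsilon<1$, there are an integer $T\ge1/\varepsilon$ and a measure $\nu$ on $[s_i,2s_i]$ such that*
$$\|\nu\|_i\le\varepsilon,\qquad\int_{s_i}^1(1-F_\nu(x))^T\,dx\le\frac{\varepsilon T}{h(T)}.$$
*The measure $\nu$ has a density and is a positive multiple of a member of $\mathcal C$.*

Start with $p_0=1$. Given $p_{i-1}$, put $\theta_i=4^{-i}p_{i-1}/\|\eta_i\|_i$. Obtain $\nu_i$ and $T_i$ from Lemma 8 with $\varepsilon=4^{-i}\theta_is_i$, and put $p_i=\theta_i/h(T_i)$.

**Lemma 9.** *We have $T_i\to\infty$, and:*

*(A) $\ \sum_i(\|\nu_i\|_i+p_i\|\eta_i\|_i)\le2/3$;*

*(B) $\ r_i:=\sum_{j>i}(|\nu_j|+p_j)\le4^{-i}p_i$;*

*(C) $\ p_i\,h(T_i)\le4^{-i}$;*

*(D) $\ \int_{s_i}^1(1-F_{\nu_i})^{T_i}\,dx\le2\cdot4^{-i}\,T_ip_id_i$.*

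*Proof.* We have $p_i\le\theta_i\le4^{-i}p_{i-1}$, so the $p_i$ decrease, $T_i\ge4^i$, and (C) holds. Both $\|\nu_i\|_i$ and $p_i\|\eta_i\|_i$ are at most $4^{-i}p_{i-1}$. Summing gives (A) and (B). Lemma 8 bounds the integral in (D) by $4^{-i}T_ip_is_i$, and $s_i\le2d_i$. ∎

For $b\in\{1,\dots,K\}^{\mathbb N}$, define
$$\mu_k(b)=\gamma_k(b)\,B(\tfrac12,\tfrac12)+\sum_{i\ge1}\big(\nu_i+\mathbf 1[b_i=k]\,p_i\eta_i\big),$$
where $\gamma_k(b)\ge1/3$ makes the total mass one. These arms have densities. They belong to $\mathcal C$ because, by (A), the series of distribution functions converges in the Hölder norm for $\mathcal H_\beta$ and in every $C^j$ norm for $\mathcal H_\infty$. Let $D$ be the law of this tuple when the $b_i$ are independent and uniform.

### 4.1 Upper Bound on Oracle Performance

**Lemma 10.** *For every $b$ and $i$,*
$$V_{\rm sa}(T_i)\le s_i-(1-3\cdot4^{-i})\,T_ip_id_i .$$

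*Proof.* The distribution function of arm $b_i$ is at least $p_iF_{\eta_i}$ and at least $F_{\nu_i}$. Therefore
$$V_{\rm sa}(T_i)\le\int_0^{s_i}(1-p_iF_{\eta_i})^{T_i}\,dx+\int_{s_i}^1(1-F_{\nu_i})^{T_i}\,dx .$$
For $0\le z\le p_i$, property (C) gives
$$(1-z)^{T_i}\le1-T_iz+(T_iz)^2\le1-(1-4^{-i})T_iz .$$
The first integral is thus at most $s_i-(1-4^{-i})T_ip_id_i$. Property (D) bounds the second. ∎

### 4.2 Lower Bound on Performance of $\pi$

Fix a policy $\pi$ with budget $g$. Consider only indices with $4^i>4K^2$, and put
$$n_i=\lfloor(1-4K^24^{-i})KT_i\rfloor .$$

**Lemma 11.** *There is an arm $\kappa_i$, determined by $b_1,\dots,b_{i-1}$, such that whenever $b_i=\kappa_i$,*
$$\mathbb E_{\pi_{T_i}}M_{n_i}\ge s_i-(1-K^24^{-i})\,T_ip_id_i .$$

*Proof.* Form a reference tuple by deleting the terms $p_j\eta_j$ with $j\ge i$ and returning their mass to $B(\frac12,\frac12)$. This tuple depends only on $b_1,\dots,b_{i-1}$. Run $\pi_{T_i}$ on it for $n_i$ steps, and let $\kappa_i$ be the first arm with the fewest expected pulls. That expectation is at most $n_i/K$.

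By (B), each true arm is within $p_i+r_i\le2p_i$ of its reference arm in total variation. Couple the two runs sample by sample, using the same internal randomness. Each run sees at most $Kg(T_i)+n_i\le Kh(T_i)$ samples. By (C), the runs differ with probability at most $2K4^{-i}$. On the true tuple, then,
$$\mathbb EN_{\kappa_i}(n_i)\le n_i/K+2K^24^{-i}T_i\le(1-2K^24^{-i})T_i.\tag{2}$$

For $x<s_i$ we have $F_k(x)\le\mathbf 1[b_i=k]\,p_iF_{\eta_i}(x)+r_i$, since all remaining components are supported in $[s_i,1]$. A union bound over the steps gives
$$P(M_{n_i}\le x)\le\sum_k\mathbb EN_k(n_i)\,F_k(x)\le\mathbb EN_{b_i}(n_i)\,p_iF_{\eta_i}(x)+n_ir_i .$$
Integrating over $[0,s_i)$ yields
$$\mathbb EM_{n_i}\ge s_i-p_id_i\,\mathbb EN_{b_i}(n_i)-n_ir_is_i .$$
By (B), we have $n_ir_is_i\le2K4^{-i}T_ip_id_i\le K^24^{-i}T_ip_id_i$. When $b_i=\kappa_i$, substituting (2) proves the claim. ∎

### 4.3 Proof of Theorem 7(a)

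Suppose that $b_i=\kappa_i$. Since $K^2>3$, Lemmas 10 and 11 give $\mathbb E_{\pi_{T_i}}M_{n_i}>V_{\rm sa}(T_i)$. The expected minimum is nonincreasing in time, so $R_{T_i}^{\pi,\rm sa}>n_i/T_i$.

The event $\{b_i=\kappa_i\}$ is determined by $b_1,\dots,b_i$ and has conditional probability $1/K$ given $b_1,\dots,b_{i-1}$. These events are therefore independent, and by the Borel–Cantelli lemma infinitely many of them occur almost surely. Since $T_i\to\infty$ and $n_i/T_i\to K$, the result follows. ∎

## 5 Sharpness of the Thresholds

We now construct the policy for Theorem 7(b). Only large $T$ matter, so assume $g(T)\ge1$. Let $\hat F_k$ be the empirical distribution function of the free samples from arm $k$. Set
$$\delta=\begin{cases}0&\text{for }\mathcal P,\\1/(4+\log T)&\text{for }\mathcal H_\beta\text{ and }\mathcal H_\infty,\end{cases}\qquad n=\Big\lceil\frac T{1-3\delta}\Big\rceil .$$
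Let $G_k=(1-\delta)\hat F_k$ on $[0,1)$, with the remaining mass at $1$. The strategy $\pi_T$ has two phases.

1. Follow the $n$-step plan for $G$. At each step, independently with probability $\delta$, replace its choice by a uniformly random arm.
2. After step $n$, play round robin forever.

The first phase nearly matches the optimal oracle. We will show that the second phase closes the remaining gap in $o(T)$ steps. Write
$$\bar F=\frac1K\sum_kF_k,\qquad F_{\max}=\max_kF_k,\qquad\Delta(x)=\max_k|\hat F_k(x)-F_k(x)| .$$
Bounding $\mathbb E\Delta^2$ by the sum of the $K$ variances gives
$$\mathbb E\Delta(x)\le\sqrt{KF_{\max}(x)/g(T)}.\tag{3}$$

### 5.1 Upper Bound on the Loss in the First Phase

**Lemma 12.** *For any tuples $G$ and $H$, running the $n$-step plan for $G$ on the arms $H$ gives*
$$\mathbb EM_n\le{\rm Opt}_G(n)+n\max_k\int_0^1(G_k-H_k)_+\,dx .$$

*Proof.* If $\varphi$ is nondecreasing and $1$-Lipschitz, then
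$$\mathbb E_{H_k}\varphi-\mathbb E_{G_k}\varphi=\int_0^1\varphi'\,(G_k-H_k)\,dx\le\int_0^1(G_k-H_k)_+\,dx.\tag{4}$$
At step $t$, condition on the past and take $\varphi(x)=W_{n-t}(\min\{M_{t-1},x\})$. For the arm $k$ chosen by the plan, $\mathbb E_{G_k}\varphi=W_{n-t+1}(M_{t-1})$. So $\mathbb EW_{n-t}(M_t)$ exceeds $\mathbb EW_{n-t+1}(M_{t-1})$ by at most the maximum over $k$ of the right side of (4). Sum over $t$. ∎

**Lemma 13.** *The strategy $\pi_T$ satisfies $\mathbb EM_n\le V_{\rm opt}(T)+{\rm Loss}_T$, where*
$${\rm Loss}_T=2n\int_0^1\mathbb E(\Delta-\delta\bar F)_+\,dx+P\big({\rm Bin}(n,(1-\delta)^2)<T\big).$$

*Proof.* Condition on the free samples and put $\xi=\int_0^1(\Delta-\delta\bar F)_+\,dx$. The first phase is equivalent to running the plan for $G$ on the arms $H_k=(1-\delta)F_k+\delta\bar F$. On $[0,1)$ we have $G_k-H_k\le\Delta-\delta\bar F$. Lemma 12 gives
$$\mathbb EM_n\le{\rm Opt}_G(n)+n\xi .$$

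Let $G'_k=(1-\delta)G_k+\frac\delta K\sum_jG_j$. A pull of $G'_k$ can be simulated by one randomized pull from $G$, so ${\rm Opt}_G(n)\le{\rm Opt}_{G'}(n)$.

Let $L_k=(1-\delta)^2F_k$ on $[0,1)$, with the remaining mass at $1$. On $[0,1)$,
$$L_k-G'_k=(1-\delta)\Big[(1-\delta)(F_k-\hat F_k)-\frac\delta K\sum_j\hat F_j\Big]\le(1-\delta)(\Delta-\delta\bar F).$$
Lemma 12, applied to the plan for $L$ run on $G'$, gives ${\rm Opt}_{G'}(n)\le{\rm Opt}_L(n)+n\xi$.

A pull of $L_k$ can be generated by tossing a coin with success probability $(1-\delta)^2$, drawing from $F_k$ on success, and returning $1$ otherwise. A strategy that sees the past coins can follow the $T$-step plan for $F$, advancing only on successes. By Section 3, seeing these coins does not lower the optimal value. Hence
$${\rm Opt}_L(n)\le V_{\rm opt}(T)+P\big({\rm Bin}(n,(1-\delta)^2)<T\big).$$
Combine the four bounds and average over the free samples. ∎

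### 5.2 Lower Bound on the Gain in the Second Phase

For $x<1$, every strategy satisfies $P(M_n>x)\ge(1-F_{\max}(x))^n$. After $m$ rounds of round robin,
$$P(M_{n+Km}>x)\le P(M_n>x)\,(1-F_{\max}(x))^m.\tag{5}$$
It follows that
$$\mathbb EM_n-\mathbb EM_{n+Km}\ge{\rm Gain}_T:=\int_0^1(1-F_{\max})^n\big(1-(1-F_{\max})^m\big)\,dx.\tag{6}$$

### 5.3 Proof of Theorem 7(b)

Fix a tuple and $0<\varepsilon<1$, and put $m=\lceil\varepsilon T\rceil\le n$. We show that
$$\mathbb EM_{n+Km}\le V_{\rm opt}(T)\quad\text{for all large }T.\tag{7}$$
This gives $\limsup_TR_T^{\pi,\rm opt}\le1+K\varepsilon$. The policy does not depend on $\varepsilon$, so the theorem follows.

By Lemma 13 and (6), inequality (7) holds if ${\rm Loss}_T=o({\rm Gain}_T)$. Below, $c$ denotes positive constants that may depend on the tuple and the budget but not on $T$.

**The class $\mathcal H_\beta$.** A large budget satisfies $g(T)\ge cT^{1+1/\beta}$ eventually. Put
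$$A=\{x\in[0,1]:\ 0<F_{\max}(x)\le1/(2n)\},\qquad I=\int_AF_{\max}\,dx .$$
As $n\to\infty$ these sets decrease to the empty set, so their lengths satisfy $|A|\to0$. Lemma 16 in Appendix B gives $I\ge cT^{-1-1/\beta}$, and hence $g(T)I\ge c$.

On $A$ we have $(1-F_{\max})^n\ge1/2$ and $1-(1-F_{\max})^m\ge mF_{\max}/2$. Therefore
$${\rm Gain}_T\ge\varepsilon TI/4\ge c\,\varepsilon\,T^{-1/\beta}.\tag{8}$$

We bound the parts of ${\rm Loss}_T$ separately. Points with $F_{\max}(x)=0$ contribute nothing, by (3). By (3) and the Cauchy–Schwarz inequality, the set $A$ contributes at most
$$2n\sqrt{\frac K{g(T)}}\int_A\sqrt{F_{\max}}\,dx\le2nI\sqrt{\frac{K|A|}{g(T)I}}=o(TI).$$
Where $F_{\max}(x)>1/(2n)$, we use $\Delta\le1$, $\bar F\ge F_{\max}/K$ and Bernstein's inequality:
$$\mathbb E(\Delta-\delta\bar F)_+\le P\Big(\Delta>\frac{\delta F_{\max}}K\Big)\le2K\exp\Big(-\frac{g(T)\delta^2F_{\max}}{3K^2}\Big)\le2K\exp\Big(-\frac{g(T)\delta^2}{6K^2n}\Big).$$
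Finally, $n(1-\delta)^2-T\ge n\delta$, so Hoeffding's inequality bounds the binomial term by $e^{-2n\delta^2}$. The last two bounds decay faster than every power of $T$. Comparing with (8) gives ${\rm Loss}_T=o({\rm Gain}_T)$.

**The class $\mathcal H_\infty$.** A large budget eventually exceeds $T^{1+1/\beta}$ for some finite $\beta$. Since $\mathcal H_\infty\subset\mathcal H_\beta$, the preceding case applies.

**The class $\mathcal P$.** Here $\delta=0$, $n=T$, and $g(T)\ge e^{c_0T}$ eventually for some $c_0>0$. The binomial term vanishes, so (3) gives ${\rm Loss}_T\le2T\sqrt K\,e^{-c_0T/2}$. Put
$$a=\inf\{x:F_{\max}(x)>0\},\qquad q=F_{\max}(a)=\max_k\mu_k(\{a\}).$$

Suppose first that $q=0$. Choose $\zeta>0$ with $1-\zeta>e^{-c_0/2}$. Then
$${\rm Gain}_T\ge(1-\zeta)^T\int_{\{F_{\max}\le\zeta\}}F_{\max}\,dx .$$
The integral is positive by right-continuity at $a$. Hence ${\rm Loss}_T=o({\rm Gain}_T)$.

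If $q=1$, one round of round robin obtains the least possible value $a$, and (7) holds.

If $0<q<1$, the gain is itself exponentially small, and the additive estimate in Lemma 13 may be too weak. Appendix C proves (7) in this case by a multiplicative estimate. ∎

## 6 Policies That Do Not Know the Horizon

Call a policy *horizon-free* if it uses one strategy for all $T$, as in Nishihara et al. For such policies, the impossibility of no extreme regret holds with the instance chosen before the policy.

**Theorem 14.** *For every $K\ge2$ there is one tuple from $\mathcal H_\infty$ on which every horizon-free policy satisfies $\limsup_TR_T^{\pi,\rm sa}\ge1.02$. This includes randomized policies that know the tuple. Conversely, every tuple admits a horizon-free policy with $R_T^{\pi,\rm sa}\le e$ for all $T$.*

*Proof.* The lower bound is proved in Appendix D. For the upper bound, play at step $t$ an arm $k(t)$ that attains $V_{\rm sa}(t)$. Let $n=\lfloor eT\rfloor$. Since $\sum_{t=T}^n1/t\ge\log((n+1)/T)>1$, there are weights $0<w_t\le1/t$ with $\sum_{t=T}^nw_t=1$. Hölder's inequality gives
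$$\mathbb EM_n\le\int_0^1\prod_{t=T}^n\big((1-F_{k(t)})^t\big)^{w_t}dx\le\prod_{t=T}^nV_{\rm sa}(t)^{w_t}\le V_{\rm sa}(T).\qquad∎$$

In particular, for $K\ge3$ the quantifiers cannot be exchanged while keeping the constant $K$. We can also let the free samples arrive over time.

**Corollary 15.** *Let $g$ be nondecreasing. Consider horizon-free policies that have $g(t)$ free samples per arm available at step $t$. For either oracle, the minimax value of $\limsup_TR_T^{\pi,*}$ over $\mathcal C$ is $K$ if $g$ is small. It lies in $[1.02,\min\{K,4\}]$ if $g$ is large.*

*Proof.* Round robin always achieves $K$. If $g$ is small, so is $T\mapsto g(KT)$: take $T=\lfloor t/K\rfloor$ along a sequence of $t$ that witnesses smallness. This budget covers all free samples available in the first $KT$ steps, so Theorem 7(a) applies.

Now let $g$ be large. A policy that knows the tuple can simulate free samples, so Theorem 14 gives the lower bound.

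For the upper bound, fix $\varepsilon>0$. In block $j=0,1,\dots$, run the strategy $\pi_{2^j}$ of Theorem 7(b) afresh for $\lceil(1+\varepsilon)2^j\rceil$ steps. The block starts at step $2^j$ or later, so it has enough free samples. For large $j$ and $2^{j-1}<T\le2^j$, its expected minimum is at most $V_{\rm opt}(2^j)\le V_{\rm opt}(T)$. It ends by step $4(1+\varepsilon)T+j+1$. Since $\varepsilon$ is arbitrary, the minimax value is at most $4$. ∎

## 7 Related Work

The closest work is Nishihara et al. (2016). The time-ratio definition of regret, the two oracles, and the random assignment of scales to arms are theirs. We know of no earlier extension of their bound to policies with free samples.

The problem originates with Cicirello and Smith (2005). Carpentier and Valko (2014) and Achab et al. (2017) obtain guarantees for approximately Pareto rewards. Bhatt et al. (2021) and Baudry et al. (2022) design algorithms that need no parametric model and analyze them when one arm is asymptotically dominant. These results concern differences of expected maxima for unbounded rewards. Theorem 7(b) assumes no dominant arm, but it requires free samples.

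Several ideas in our proofs are familiar elsewhere. Hiding a consequential event in a mass too small to observe goes back to Bahadur and Savage (1956). Shading an empirical distribution and transferring a plan by monotonicity are used by Guo, Huang and Zhang (2019) for auctions. Guo, Huang, Tang and Zhang (2021) apply such monotonicity to prophet inequalities and Pandora's problem, and Lemma 12 is an estimate of the same kind. Goel et al. (2010) compete with an optimal expected minimum by allowing extra probes of known distributions. The doubling in Corollary 15 is standard, and the constants $4$ and $e$ also arise in online bidding (Chrobak et al., 2008).

## 8 Discussion

The factor $K$ persists under smooth densities, full feedback and a known horizon. Additional samples leave it unchanged up to an explicit threshold, beyond which it drops to $1$. In each class studied here, no extreme regret is achievable exactly when the policy has both the horizon and a large budget.

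Two limitations remain. Theorem 7(b) is asymptotic for each fixed tuple and gives no uniform rate. We have also not determined the best constants for horizon-free policies with ample information. The value $1.02$ is not optimized, and Corollary 15 establishes a jump at the threshold only for $K\ge5$.

## A Proof of Lemma 8

Write $s=s_i$. If $\nu=qB(s,w)$ with $q\le1$ and $w\le s$, then
$$\int_s^1(1-F_\nu)^T\,dx\le w+e^{-qT}.\tag{9}$$

**The class $\mathcal P$.** Take $q=\varepsilon$. Smallness gives $\liminf_Th(T)e^{-qT}=0$. Choose $T\ge1/\varepsilon$ with $e^{-qT}\le\varepsilon T/(2h(T))$. Then take $w=\min\{s,\varepsilon T/(2h(T))\}$ and apply (9).

**The class $\mathcal H_\infty$.** Take $q=T^{-1/2}$ and $w=T^{-1/(4i)}$. With $i$ fixed, $\|\nu\|_i=O(qw^{-i})=O(T^{-1/4})$. For all large $T$ we therefore have $\|\nu\|_i\le\varepsilon$ and $w\le s$, and the right side of (9) is at most $2T^{-1/(4i)}$. Smallness provides arbitrarily large $T$ with $h(T)\le\frac\varepsilon2T^{1+1/(4i)}$. Any sufficiently large such $T$ works.

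**The class $\mathcal H_\beta$.** Let $Y\sim{\rm Beta}(\beta,\beta)$. Near $0$ its distribution function is $x_+^\beta$ times a smooth positive function, and its behavior near $1$ is symmetric. So its law belongs to $\mathcal H_\beta$.

Let $\nu$ be $q$ times the law of $s+sY$, with $q>0$ so small that $\|\nu\|_i\le\varepsilon$. For some $c>0$ we have $F_\nu(s+x)\ge cx^\beta$ for all $x\in[0,1]$. Hence
$$\int_s^1(1-F_\nu)^T\,dx\le\int_0^\infty e^{-cTx^\beta}dx=CT^{-1/\beta},$$
where $C$ does not depend on $T$. By smallness, some $T\ge1/\varepsilon$ satisfies $h(T)\le(\varepsilon/C)T^{1+1/\beta}$. ∎

## B Lower Tails of Hölder Distributions

**Lemma 16.** *For every tuple from $\mathcal H_\beta$ there is $c>0$ such that, for all $0<z<1$,*
$$\int_{\{0<F_{\max}\le z\}}F_{\max}\,dx\ge cz^{1+1/\beta}.$$

*Proof.* By continuity, choose $x_1<x_2$ with $F_{\max}(x_1)=z/2$ and $F_{\max}(x_2)=z$. The integral is at least $(x_2-x_1)z/2$, so it suffices to prove $x_2-x_1\ge cz^{1/\beta}$.

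Choose $k$ with $F_k(x_2)=z$, and note that $F_k(x_1)\le z/2$. Let $\Lambda$ be a Hölder constant for the $J$th derivatives of all the $F_k$. If $\beta\le1$, then $z/2\le\Lambda(x_2-x_1)^\beta$, as required.

If $\beta>1$, put $f(u)=F_k(x_2-z^{1/\beta}u)/z$ for $u\ge0$. This function takes values in $[0,1]$, and its $J$th derivative has Hölder constant at most $\Lambda$. Let $Q$ be its Taylor polynomial of degree $J$ at $0$. On $[0,1]$, both $|f-Q|$ and $|f'-Q'|$ are at most $\Lambda$. In particular $|Q|\le1+\Lambda$ there.

All norms on polynomials of degree at most $J$ are equivalent. Hence $|f'|\le C$ on $[0,1]$, with $C$ depending only on $\beta$ and $\Lambda$. Now $f(0)=1$, while $f(u_1)\le1/2$ at $u_1=(x_2-x_1)z^{-1/\beta}$. Therefore $u_1\ge\min\{1,1/(2C)\}$. ∎

## C An Atom at the Lowest Value

We prove (7) for the class $\mathcal P$ when $0<q<1$. Recall that $n=T$ and $G=\hat F$. No arm is concentrated at $a$, so
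$$\rho:=\min_k\mathbb E_{X\sim\mu_k}(X-a)>0 .$$
Fix $0<\zeta<\min\{\rho,1-q\}$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), an empirical distribution function based on $N$ samples has uniform error above $\zeta$ with probability at most $2e^{-2N\zeta^2}$. Thus $\sup_x\Delta(x)\le\zeta$ except with probability $2Ke^{-2g(T)\zeta^2}$. Condition on free samples for which this bound holds.

All samples are at least $a$ almost surely, so the functions (1) for $\hat F$ satisfy $W_j(a)=a$. For $y\in[a,1]$, the function $\varphi(x)=W_j(\min\{y,x\})-a$ is concave and nondecreasing on $[a,1]$ and vanishes at $a$. Hence $\varphi(x)\ge(x-a)\varphi(1)$, and so $\mathbb E_{F_k}\varphi\ge\rho\,\varphi(1)$.

The identity in (4), on the interval $[a,1]$, gives $\mathbb E_{F_k}\varphi-\mathbb E_{\hat F_k}\varphi\le\zeta\varphi(1)$. Therefore
$$\mathbb E_{F_k}\varphi\le(1-\zeta/\rho)^{-1}\,\mathbb E_{\hat F_k}\varphi .$$
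Apply this at each step of the plan, as in Lemma 12. The conditional expectation of $M_T-a$ is then at most
$$(1-\zeta/\rho)^{-T}\big({\rm Opt}_{\hat F}(T)-a\big)\le\Big(\frac{1-q+\zeta}{1-\zeta/\rho}\Big)^T,$$
because some empirical arm has mass at least $q-\zeta$ at $a$.

By (5), the second phase multiplies $\mathbb EM_T-a$ by at most $(1-q)^m\le(1-q)^{\varepsilon T}$. Removing the conditioning,
$$\mathbb EM_{T+Km}-a\le\Big(\frac{(1-q+\zeta)(1-q)^\varepsilon}{1-\zeta/\rho}\Big)^T+2Ke^{-2g(T)\zeta^2}.\tag{10}$$
On the other hand, right-continuity at $a$ gives $c_\zeta>0$ with
$$V_{\rm opt}(T)-a\ge\int_a^1(1-F_{\max})^T\,dx\ge c_\zeta(1-q-\zeta)^T.\tag{11}$$
As $\zeta\to0$, the bases of the $T$th powers in (10) and (11) tend to $(1-q)^{1+\varepsilon}$ and $1-q$ respectively. Fix $\zeta$ so that the first base is strictly smaller than the second. The last term of (10) decays faster than every exponential, so (7) follows. ∎

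## D Proof of the Lower Bound in Theorem 14

**Construction.** Keep $s_i$, $\eta_i$ and $d_i$ from Section 4. Put $\ell_i=s_i/(4i)$ and $\sigma_i=B(s_i-\ell_i,\ell_i/i)$. Given $q_i>0$ and an even integer $m_i$, define
$$\omega_i=q_iB(s_i,\ell_i/i),\qquad z_i=\frac{\ell_i}{5d_im_i}.$$
At stage $i$, arm $1$ receives the measure $\omega_i+(2/m_i)\sigma_i$. Every other arm receives $\omega_i+(1/m_i)\sigma_i+z_i\eta_i$.

Start with $\ell_0=m_0=1$. At each stage, first choose $q_i$ small and then $m_i>m_{i-1}$ large, so that

- the distribution function of each arm's stage-$i$ measure has $C^i$ norm at most $4^{-i}\ell_{i-1}/m_{i-1}$;
- $e^{-q_im_i/2}\le\ell_i/i$.

Assign each arm's remaining mass to $B(\frac12,\frac12)$. The resulting arms belong to $\mathcal H_\infty$. In each arm, the stages after $i$ have total mass at most $4^{-i}\ell_i/m_i$. We also have $m_iz_i\to0$ and $\ell_i/d_i\to0$.

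Call $(s_i-v)/\ell_i$ the *score* of an expected minimum $v$, so that higher scores are better. All $o(1)$ terms refer to $i\to\infty$.

**The oracle.** Let $T=um_i$ with $u\in\{1/2,5\}$. By (9), every arm satisfies $\int_{s_i}^1(1-F_k)^T\,dx\le2\ell_i/i$. The score of playing arm $k$ for $T$ steps is therefore
$$\frac1{\ell_i}\int_0^{s_i}\big(1-(1-F_k)^T\big)\,dx-o(1).$$
On $[s_i-\ell_i+\ell_i/i,\,s_i]$ we have $F_1\ge2/m_i$ and $F_2\ge1/m_i$. On $[0,s_i-\ell_i]$ we have $F_2\ge z_iF_{\eta_i}$. Since $Tz_i\to0$, the latter interval contributes at least
$$(1-o(1))\,Tz_i(d_i-\ell_i)/\ell_i=u/5-o(1)$$
to the score of arm $2$. Using arm $1$ for $u=1/2$ and arm $2$ for $u=5$, the oracle's score is at least
$$1-e^{-1}-o(1)\ \text{ at }T=m_i/2,\qquad2-e^{-5}-o(1)\ \text{ at }T=5m_i.\tag{12}$$

**The policy.** Let $y\in\{0.51,\,5.1\}$. Run a horizon-free policy for $n=\lfloor ym_i\rfloor$ steps, and put $\alpha(y)=\mathbb EN_1(n)/m_i$. Label each sample by the mixture component that produced it. Only $\sigma_i$, $\eta_i$ and later stages produce values below $s_i$, so
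$$s_i-M_n\le\ell_i\,\mathbf 1[\text{some sample is from }\sigma_i]+\sum_{t\le n:\ x_t\text{ from }\eta_i}(s_i-x_t)+\#\{\text{samples from later stages}\}.$$
The last term has expectation $o(\ell_i)$. The middle term has expectation
$$z_id_i\,(n-\mathbb EN_1(n))\le\ell_i\,(y-\alpha(y))/5 .$$
The first sample from $\sigma_i$ occurs at step $t$ with probability at most
$$\frac{(1-1/m_i)^{t-1}+P(k_t=1)}{m_i}.$$
Summing over $t\le n$ gives at most $1-e^{-y}+\alpha(y)+o(1)$. The policy's score is therefore at most
$$\min\{1,\ 1-e^{-y}+\alpha(y)\}+\frac{y-\alpha(y)}5+o(1).\tag{13}$$

**Comparison.** If $\alpha(0.51)\le0.15$, then (13) at $y=0.51$ is, up to $o(1)$, at most
$$1-e^{-0.51}+0.102+0.12<0.622<1-e^{-1}.$$
Otherwise $\alpha(5.1)\ge\alpha(0.51)>0.15$, because the same strategy is used for both horizons. Then (13) at $y=5.1$ is, up to $o(1)$, at most
$$1+\frac{5.1-0.15}5=1.99<2-e^{-5}.$$
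Comparing with (12), for every large $i$ we have $R_T^{\pi,\rm sa}>1.02$ at $T=m_i/2$ or at $T=5m_i$. Hence $\limsup_TR_T^{\pi,\rm sa}\ge1.02$. ∎
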